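# MINIMAX RATES FOR CHECKING INDEX MODELS VIA MULTISTAGE STRUCTURE-ADAPTIVE SAMPLING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subsampling schemes for lack-of-fit testing often use a pilot sample to decide where the remaining responses should be measured. We quantify the value of such feedback when the null hypothesis is a $d$-index model with unknown directions and link. The covariates are standard normal in a fixed dimension $p>d$, the regression function lies in an $s$-Hölder ball, and the errors have bounded conditional variance. At most $n$ responses are measured, in $R$ stages, from a pool of $N\ge n^{1+p/(2s)}$ covariates. Up to logarithmic factors, the minimax $L_2$ separation rate is
$$n^{-2s/\{4s+\min(d,4)/R\}}$$
for every $R$ if $d\le2$, and for general $d$ if $R=1$ or $R\le d/4$. In the remaining cases we determine the effective dimension, which replaces $\min(d,4)/R$, within a factor of two. For every $d$, the rate $n^{-1/2}$ is attainable up to logarithms if and only if $R$ is at least of order $\log n/\log\log n$. For $d\le 2$ we also obtain the rate for smaller pools, down to $N=\max\{n,n^{p/(4s)}\}$.

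*Keywords and phrases:* Adaptive design; Dimension reduction; Measurement constraints; Minimax testing; Multi-index model; Multistage sampling.

## 1. Introduction

In many large datasets the covariates are plentiful, while each response must be paid for. An analyst who wishes to check a model then has to choose which responses to buy. Han, Ma, Ren and Wang (2023) proposed structure-adaptive sampling for this purpose. A uniform pilot sample estimates the departure from the model, and a second sample is drawn from a density based on that estimate. Their theory describes the power of a kernel statistic along given sequences of local alternatives. It leaves open what the best possible use of the budget is, whether a pilot is needed for it, and whether further rounds of sampling would help.

Let $Y$ be the response and $X\in\mathbb R^p$ the covariate, with
$$Y=f(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0. \tag{1.1}$$
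We study the null hypothesis
$$\mathbb H_0:\ f(x)=g(Bx)\ \text{ for some } d\times p \text{ matrix } B \text{ and some function } g. \tag{1.2}$$
Checks of (1.2) from a given sample were developed by Stute and Zhu (2005) and Xia (2009), among others. It is also the hypothesis examined in the data analysis of Han et al. (2023). Since $B$ is unknown, early responses can reveal where the later ones will be informative.

For a given sample and a parametric null hypothesis, the classical rate of testing against $s$-smooth alternatives is $n^{-2s/(4s+p)}$ (Guerre and Lavergne, 2002; Ingster and Suslina, 2003). Wiens (2019) studied maximin designs for lack of fit, and Sang, Lin and Zhu (2026) used auxiliary unlabeled covariates in specification tests. Zheng and Wang (2026) compared preassigned and adaptive replication in a different testing problem. In, Li, Tai and Wu (2026) considered fitting a single-index model from selected labels. The effect of limiting the number of stages is understood in change-point estimation (Lan, Banerjee and Michailidis, 2009) and in bandit problems (Perchet et al., 2016). Canonne and Gur (2018) constructed properties whose testing cost depends on the number of rounds.

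The closest work on (1.2) is De, Mossel and Neeman (2019). They test whether a Boolean function on Gaussian space depends on $d$ linear forms, using noiseless queries. Their nonadaptive tester uses a number of queries that is polynomial in $d$, the surface area and the inverse distance, and is independent of $p$. They also show that nonadaptive testers need at least the $1/10$ power of the surface area. These results do not identify the exponents or the value of a round of feedback.

In this paper we give upper and lower bounds for every number $R$ of sampling stages, with Gaussian covariates in fixed dimension and Hölder regression functions. For single-index and two-index models and $N\ge\max\{n,n^{p/(4s)}\}$, the bounds match up to logarithms and give the rate
$$n^{-2s/(4s+d/R)}+(nN)^{-s/(4s+p)}. \tag{1.3}$$
Thus, in a large pool, **$R$ stages divide the effective dimension by $R$**. A pilot improves the exponent over every design chosen from the covariates alone, and each additional stage improves it again. For every $d$ and a large pool, order $\log n/\log\log n$ stages are necessary and sufficient for a nearly parametric rate. The link need not be monotone, and the directions need not be identifiable.

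Our procedure samples from ellipsoids that are stretched, stage by stage, along the directions in which $f$ may still be constant. Hristache, Juditsky, Polzehl and Spokoiny (2001) stretched smoothing windows in a similar way to estimate an index space from a fixed sample. Local Gaussian restrictions of $f$, and lower bounds from randomly oriented strips, appear in De et al. (2019). The main new tool for our lower bounds is a comparison of Gaussian priors that holds under adaptive sampling and removes one stage at a time.

Section 2 presents the test and the main results. Section 3 discusses their implications for planning a study, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

The pool consists of $N$ independent copies of $(X,Y)$. All covariates are visible, and at most $n\le N$ responses may be revealed. An *$R$-stage procedure* reveals responses in at most $R$ batches and then decides whether to reject. Each batch, including its size, may depend on all covariates, on the earlier batches and on independent randomization. A pilot followed by a main sample has $R=2$.

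Let $\gamma=\mathcal N(0,I_p)$, and let $\|\cdot\|$ denote the norm of $L_2(\gamma)$. For a subspace $V$ with orthogonal projection $\Pi_V$, put
$$\delta_V(f)=\big\|f-\mathbb E\{f(X)\mid (I-\Pi_V)X\}\big\|,\qquad \delta(f)=\inf_{\dim V=p-d}\delta_V(f).$$
Then $\delta(f)$ is the distance from $f$ to the $d$-index functions. We test (1.2) against $\mathbb H_1:\delta(f)\ge\rho$.

Throughout, $\alpha\in(0,1/2)$ is fixed. The positive constants $c,C$ depend only on $p,s,\alpha$, and $n$ exceeds a threshold depending only on these quantities. We write $\preceq$ for the positive semidefinite order and $a\wedge b$ for $\min(a,b)$.

### 2.1 Test construction

For $0\preceq S\preceq I$, let $X,X'$ be jointly normal with margins $\gamma$ and cross-covariance $I-S$. Define
$$A_f(S)=\mathbb E\{f(X)f(X')\},\qquad L(S,H)=A_f(S)-A_f(S+H),$$
where $H\succeq0$ and $S+H\preceq I$. If $f$ is constant along $V$, then $L(S,\lambda\Pi_V)=0$. A positive value is therefore evidence against $V$.

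These quantities can be estimated locally. Given $0\prec\Sigma\preceq I$ and an *anchor* $\xi\sim\gamma$, let
$$F_\xi(z)=f\{(I-\Sigma)^{1/2}\xi+\Sigma^{1/2}z\}.$$
Comparing covariances shows that
$$A_f(S)=\mathbb E_\xi\, A_{F_\xi}(\Sigma^{-1/2}S\Sigma^{-1/2})\qquad\text{for } S\preceq\Sigma. \tag{2.1}$$

For $0\prec W\preceq I$, let $K_W(z,z')$ be the density, relative to $\gamma\otimes\gamma$, of the normal pair with cross-covariance $I-W$. The conditional covariance of one member given the other is $W(2I-W)\succeq W$. Hence
$$K_W(z,z')\le\det(W)^{-1/2}e^{|z|^2/2}. \tag{2.2}$$
In the same way, the density of $\mathcal N\{(I-\Sigma)^{1/2}\xi,\Sigma\}$ relative to $\gamma$ is at most $\det(\Sigma)^{-1/2}e^{|\xi|^2/2}$. We can therefore sample exactly from this law by rejection. We scan unused pool covariates and accept each with probability equal to the density ratio divided by this bound. Only accepted points are labeled.

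The basic operation is a *check*. Its inputs are $\Sigma$, a tolerance $\tau_0$, and pairs $0\prec S_V\preceq S_V'\preceq\Sigma$ indexed by candidate subspaces $V$. Put
$$\Gamma=\max_V(\det\Sigma/\det S_V)^{1/4},\qquad W_V=\Sigma^{-1/2}S_V\Sigma^{-1/2},\qquad W_V'=\Sigma^{-1/2}S'_V\Sigma^{-1/2}.$$
Choose $b=C(\log n)^{1/2}$ with $\gamma(|z|>b)\le n^{-6}$, and let $C_1$ be a large constant. The check runs as follows.

(a) For each $u\in\{1,1/2,1/4,\ldots\}$ with $u\ge\tau_0/8$, draw $\lceil C_1u\tau_0^{-1}\log^2n\rceil$ anchors.

(b) For each anchor at level $u$, label $\lceil C_1\log n\rceil$ blocks of $m_u=\lceil C_1\Gamma b^{p/2}/u\rceil$ points drawn from $\mathcal N\{(I-\Sigma)^{1/2}\xi,\Sigma\}$.

(c) In each block put $Z_i=\Sigma^{-1/2}\{X_i-(I-\Sigma)^{1/2}\xi\}$ and $\widetilde Y_i=Y_i1(|Z_i|\le b)$, and compute
$$\widehat e_V=\frac1{m_u(m_u-1)}\sum_{i\ne j}\widetilde Y_i\widetilde Y_j\,(K_{W_V}-K_{W_V'})(Z_i,Z_j). \tag{2.3}$$
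Flag $V$ if, for some level $u$ and some anchor at that level, the median of $\widehat e_V$ over the blocks exceeds $u/2$.

A check needs only one batch of labels, shared by all candidates. The statistic (2.3) is a kernel $U$-statistic in the tradition of Zheng (1996). The allocation across levels follows Levin (1987), and the median device is due to Nemirovsky and Yudin (1983).

### 2.2 Optimal rates with $R$ stages

**Assumption 1.** *(Covariates) $X\sim\mathcal N(0,I_p)$, where $p>d\ge1$ are fixed.*

**Assumption 2.** *(Errors) $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le1$.*

**Assumption 3.** *(Smoothness) Write $s=r+s'$, with $r\ge0$ an integer and $0<s'\le1$. The function $f$ and its partial derivatives of order at most $r$ are bounded by one. Those of order $r$ are $s'$-Hölder with constant one.*

**Remark 1.** The errors may be heteroscedastic and need only two moments. The bounds in Assumptions 2 and 3 can be replaced by other fixed constants. Normal covariates with a known mean and a known nonsingular covariance reduce to Assumption 1 by standardization, which preserves (1.2). □

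Let $\rho_R(n,N)$ be the infimum of those $\rho$ for which some $R$-stage procedure has both error probabilities at most $\alpha$, uniformly under Assumptions 1–3. Put $d_*=d\wedge4$. Put $p_R=p$ if $d\le4$, and $p_R=p+4/R$ if $d>4$.

**Theorem 1.** *Under Assumptions 1–3, for all $R\ge1$ and $N\ge n$,*
$$\rho_R(n,N)\le C(\log n)^{4+p/2}\Big\{n^{-2s/(4s+d_*/R)}+(nN)^{-s/(4s+p_R)}\Big\}.$$
*The bound is attained by Algorithm 1 below, whose error probabilities tend to zero.*

For the lower bound, let $k=R\wedge\lfloor d/d_*\rfloor$ and define $D_R$ by
$$\frac1{D_R}=\frac{R-k}{d\wedge2}+\frac{k}{d_*}. \tag{2.4}$$
Note that $(d\wedge2)/R\le D_R\le d_*/R$.

**Theorem 2.** *Under Assumptions 1–3, the following hold for all $R\ge1$ and $N\ge n$, even if the errors are known to be independent standard normal.*

*(i) $\rho_R(n,N)\ge c(\log n)^{-2}\,n^{-2s/(4s+D_R)}$.*

*(ii) If $N\ge n^{p/(4s)}$, then $\rho_R(n,N)\ge c(\log n)^{-2}(nN)^{-s/(4s+p)}$.*

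The proof of (i) applies to any list of candidate points, including repeated ones. It therefore also covers designed experiments with replication.

Write $\asymp_{\log}$ for equality up to constants and powers of $\log n$ that do not depend on $R$ or $N$.

**Corollary 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $N\ge n^{1+p/(2s)}$, and if $d\le2$, $R=1$ or $R\le d/4$, then*
$$\rho_R(n,N)\asymp_{\log}n^{-2s/\{4s+(d\wedge4)/R\}}.$$

*(ii) If $d\le2$ and $N\ge\max\{n,n^{p/(4s)}\}$, then for every $R$,*
$$\rho_R(n,N)\asymp_{\log}n^{-2s/(4s+d/R)}+(nN)^{-s/(4s+p)}.$$

**Corollary 2.** *Suppose Assumptions 1–3 hold and $N\ge n^{1+p/(2s)}$. For every $d$ and every sequence $R_n$, we have $\rho_{R_n}(n,N)\le n^{-1/2}(\log n)^{O(1)}$ if and only if*
$$\liminf_{n\to\infty} R_n\log\log n/\log n>0 .$$

The exponent has a simple interpretation. A departure of size $\rho$ may oscillate at the scale $h=\rho^{1/s}$. To accept (1.2), we must certify that $f$ is nearly constant along segments of length of order one, starting from segments of length $h$. Multiplying the certified length by $\ell$ in one stage costs about $\rho^{-2}\ell^{d/2}$ labels if we compare points with nearly equal indices. It costs about $\rho^{-2}\ell^2$ labels if we extrapolate a local derivative. Taking the cheaper method and $\ell=h^{-1/R}$ gives $n\approx\rho^{-2}h^{-d_*/(2R)}$.

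### 2.3 Updating the sampling ellipsoid

Set
$$h=\max\big\{n^{-2/(4s+d_*/R)},\,(nN)^{-1/(4s+p_R)}\big\},\qquad\tau=h^{2s}(\log n)^{p+7}. \tag{2.5}$$
Let $\omega=\log_2(p^{-3}h^{-2})$, and put
$$R_0=R\wedge\lfloor\omega\rfloor,\qquad J=\lceil\omega/R_0\rceil,\qquad q=2^{\omega/(R_0J)},\qquad\lambda_t=q^{tJ}h^2.$$
These choices give
$$\sqrt2\le q\le2,\qquad q^J\le4h^{-2/R},\qquad R_0J\le C\log n,\qquad\lambda_{R_0}=p^{-3}. \tag{2.6}$$

Suppose a nonempty finite set $\mathcal V_t$ of subspaces survives stage $t$. The next design must serve all of them. Among the unit vectors lying in some $V\in\mathcal V_t$, choose a basis $v_1,\ldots,v_l$ of their span that has maximal volume, as in Awerbuch and Kleinberg (2008). By Cramer's rule, each such unit vector $v$ is a combination of the $v_i$ with coefficients in $[-1,1]$. Thus $vv^\top\preceq p\sum_iv_iv_i^\top$. Consequently $M_t=p^2\sum_iv_iv_i^\top$ satisfies
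$$\Pi_V\preceq M_t\preceq p^3I\qquad\text{for all }V\in\mathcal V_t. \tag{2.7}$$

### 2.4 The multistage testing procedure

---

**Algorithm 1** Model checking in $R$ stages

**Step 1 (Initialization)** Put $S_0=h^2I$. Let $\mathcal V_0$ be a net of the $(p-d)$-dimensional subspaces, with at most $n^C$ elements and mesh $n^{-1/(s\wedge1)}$ in the operator norm of the projections. If $d\le4$, put $\mathcal J=\{0,\ldots,J-1\}$ and $\tau_0=\tau$. If $d>4$, put $\mathcal J=\{0\}$ and $\tau_0=\tau/q^J$. Perform Steps 2 and 3 for $t=1,\ldots,R_0$.

**Step 2 (Sampling)** For $V\in\mathcal V_{t-1}$, let $S_{V,j}=S_{t-1}+(q^j-1)\lambda_{t-1}\Pi_V$. For each $j\in\mathcal J$, choose $\Sigma_j$ with
$$q^{j+1}S_{t-1}\preceq\Sigma_j\preceq I,\qquad\det\Sigma_j=\max\{\det(q^{j+1}S_{t-1}),\,(n/N)^2\}.$$
Run the check with inputs $\Sigma_j$, $\tau_0$ and the pairs $(S_{V,j},S_{V,j+1})$. These checks together form one batch.

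**Step 3 (Update)** Let $\mathcal V_t$ consist of the candidates that were not flagged. If it is empty, reject $\mathbb H_0$ and stop. Otherwise put $S_t=S_{t-1}+(\lambda_t-\lambda_{t-1})M_t$.

**Step 4 (Test)** Retain $\mathbb H_0$ if $\mathcal V_{R_0}$ is nonempty.

If an anchor has norm greater than $b$, or if the pool is exhausted, stop and retain $\mathbb H_0$.

---

By (2.7) and induction, every run satisfies
$$h^2I+(\lambda_t-h^2)\Pi_V\preceq S_t\preceq p^3\lambda_tI\qquad\text{for all }V\in\mathcal V_t. \tag{2.8}$$
Hence $S_{V,j+1}\preceq q^{j+1}S_{t-1}\preceq I$. A suitable $\Sigma_j$ lies on the segment from $q^{j+1}S_{t-1}$ to $I$, so Step 2 is well defined.

## 3. Practical guidelines

### 3.1 Number of stages

For $d\le2$ and a large pool, Corollary 1 shows that detecting all departures of size $\rho$ takes $\rho^{-2-d/(2sR)}$ labels, up to logarithms. A pilot halves the excess over the parametric exponent 2, and later stages bring diminishing returns. Table 1 gives an example. Its first entry follows from Corollary 1(ii) with $N=n$.

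Table 1: Labels needed, up to logarithms, when $d=1$, $p=4$ and $s=1$.

| Uniform subsample | $R=1$ | $R=2$ | $R=3$ | $R\asymp\log n/\log\log n$ |
|---|---|---|---|---|
| $\rho^{-4}$ | $\rho^{-5/2}$ | $\rho^{-9/4}$ | $\rho^{-13/6}$ | $\rho^{-2}$ |

### 3.2 Size of the pool

Suppose $d\le2$ and $s\ge p/4$. The two terms in (1.3) balance at
$$N=n^{(4s+2p-d/R)/(4s+d/R)}.$$
Below this size the pool limits the rate, and further stages do not change the exponent. Above it, further covariates do not change the exponent, but further stages do.

## 4. Concluding remarks

We have measured the value of feedback in checking an index model under a label budget. With Gaussian covariates and a large pool, the minimax exponent is determined for every number of stages when $d\le2$. For every $d$, the order of the number of stages needed for a nearly parametric rate is also determined.

Several questions remain. When $R\ge2$ and $3\le d<4R$, we prove only that the effective dimension lies between $D_R$ and $d_*/R$. The powers of $\log n$ are not sharp. The procedure uses the known covariate law and the value of $s$, and its constants depend on $p$. Finally, our guarantees concern labels. Algorithm 1 examines a net of polynomial size, and we make no claim about its speed or finite-sample performance.

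## A. Appendix: Proofs

Lemmas A.1–A.3 are used for Theorem 1. Lemmas A.4–A.5 and Proposition A.1 are used for Theorem 2.

We begin with a continuity bound. If $X'$ is an independent copy of $X$, then
$$2\delta_V^2(f)=\mathbb E\big[f(X)-f\{X+\Pi_V(X'-X)\}\big]^2.$$
Under Assumption 3, the triangle inequality therefore gives
$$|\delta_V(f)-\delta_{V'}(f)|\le C\|\Pi_V-\Pi_{V'}\|_{\rm op}^{s\wedge1}. \tag{A.1}$$

We also use Mehler's formula (Janson, 1997). Identify the Hermite component of degree $j$ of $f$ isometrically with a symmetric tensor $f_j$. Then
$$A_f(S)=\sum_{j\ge0}\langle f_j,(I-S)^{\otimes j}f_j\rangle. \tag{A.2}$$

**Lemma A.1.** *Wherever it is defined, $L(S,H)$ is nonnegative, nondecreasing in $H$ and nonincreasing in $S$. Moreover,*
$$L\Big(S,\sum_iH_i\Big)\le\sum_iL(S,H_i),\qquad L(S,\lambda\Pi_V)\le\delta_V^2(f).$$

*Proof.* Put $P=I-S-H\succeq0$. The matrix $(P+H)^{\otimes j}-P^{\otimes j}$ is a sum of tensor products of copies of $P$ and $H$. Each product is positive semidefinite and nondecreasing in $P$. By (A.2), $L$ is nonnegative and nonincreasing in $S$. In particular $A_f$ is nonincreasing, so $L$ is nondecreasing in $H$.

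Subadditivity follows from $L(S,H_1+H_2)=L(S,H_1)+L(S+H_1,H_2)$. Finally, $L(S,\lambda\Pi_V)\le L(0,\Pi_V)=\delta_V^2(f)$. □

**Lemma A.2.** *Under Assumption 3, for $h^2\le p^{-3}/2$ and every $V$,*
$$\delta_V^2(f)\le C\big\{L(h^2I,(p^{-3}-h^2)\Pi_V)+h^{2s}\big\}.$$

*Proof.* Let $\phi$ be a partial derivative of $f$ of order $r$. For an integer $j\ge1$, let $X,X'$ have cross-covariance $(1-1/j)I$. Then
$$A_\phi(0)-A_\phi(I/j)=\tfrac12\mathbb E\{\phi(X)-\phi(X')\}^2\le Cj^{-s'}.$$
By (A.2), the Hermite components of $\phi$ of degree at least $j$ have total squared norm at most $Cj^{-s'}$. Summing over all derivatives of order $r$ gives
$$\sum_{i\ge j+r}i(i-1)\cdots(i-r+1)\|f_i\|^2\le Cj^{-s'}.$$
Hence $\sum_{i>h^{-2}}\|f_i\|^2\le Ch^{2s}$.

Let $c_\beta$ be the Hermite coefficients of $f$ in coordinates adapted to $V$, and let $\beta_V$ be the part of the multi-index belonging to $V$. Then $\delta_V^2=\sum_{\beta_V\ne0}c_\beta^2$. With $\mu=p^{-3}-h^2$,
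$$L(h^2I,\mu\Pi_V)=\sum_\beta c_\beta^2(1-h^2)^{|\beta|}\Big\{1-\Big(1-\frac{\mu}{1-h^2}\Big)^{|\beta_V|}\Big\}\ge\frac\mu4\sum_{\beta_V\ne0,\ |\beta|\le h^{-2}}c_\beta^2 .$$
Adding the tail bound proves the lemma. □

**Lemma A.3.** *Suppose Assumptions 1–3 hold, $1/n\le\tau_0\le1$, and the pool is unlimited. Consider a check with at most $n^C$ candidates, and put $L_V=A_f(S_V)-A_f(S_V')$.*

*(i) The check uses at most $C\Gamma\tau_0^{-1}(\log n)^{4+p/4}$ labels.*

*(ii) With probability at least $1-C/n$, it flags every $V$ with $L_V\ge\tau_0$.*

*(iii) A fixed $V$ with $L_V\le Cn^{-2}$ is flagged with probability at most $C(\log n)^3/n$.*

*Proof.* Part (i) follows by multiplying the counts in (a) and (b) and summing over the $O(\log n)$ levels.

Let $Q_V$ be the operator on $L_2(\gamma)$ with kernel $K_{W_V}-K_{W_V'}$. By (A.2), $0\preceq Q_V\preceq I$. Put $\widetilde F_\xi=F_\xi1(|\cdot|\le b)$. Given the anchor, $\widehat e_V$ has mean
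$$e_V(\xi)=\langle\widetilde F_\xi,Q_V\widetilde F_\xi\rangle\in[0,1].$$
By (2.1) and the choice of $b$, we have $|\mathbb Ee_V(\xi)-L_V|\le2n^{-3}$.

We next bound the conditional variance. Since $\mathbb E(Y^2\mid X)\le2$, the first projection of the $U$-statistic has second moment at most $2\|Q_V\widetilde F_\xi\|^2\le2e_V(\xi)$. Also $K_W(z,\cdot)$ integrates to one under $\gamma$, so (2.2) yields
$$\int_{|z|\le b}\int K_W^2(z,z')\,\gamma(dz')\gamma(dz)\le Cb^p\det(W)^{-1/2}.$$
For $W=W_V$ or $W_V'$, the right side is at most $Cb^p\Gamma^2$. Hoeffding's variance formula gives
$$\operatorname{Var}(\widehat e_V\mid\xi)\le C\Big\{\frac{e_V(\xi)}{m_u}+\frac{b^p\Gamma^2}{m_u^2}\Big\}\le\frac{C}{C_1}\{e_V(\xi)+u\}^2.$$
For large $C_1$, Chebyshev's inequality shows that $|\widehat e_V-e_V(\xi)|\le\{e_V(\xi)+u\}/8$ with probability at least $3/4$. By a binomial tail bound and a union bound, all the medians satisfy this inequality with probability at least $1-1/n$. On that event, an anchor with $e_V(\xi)>u$ flags $V$, and an anchor with $e_V(\xi)\le u/4$ does not.

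For (ii), the smallest level is less than $\tau_0/4$, so
$$e_V(\xi)\le\tau_0/4+\sum_uu\,1\{e_V(\xi)>u\}.$$
If $L_V\ge\tau_0$, some level therefore satisfies $\Pr\{e_V(\xi)>u\}\ge c\tau_0/(u\log n)$. The probability that all anchors at this level miss the event is at most $n^{-cC_1}$. A union bound over $V$ proves (ii).

For (iii), Markov's inequality gives $\Pr\{e_V(\xi)>u/4\}\le C/(n^2u)$. Summing over anchors and levels gives at most $C(\log n)^3/(n^2\tau_0)\le C(\log n)^3/n$. □

In the lower bounds the errors are independent standard normal. We condition on the pool covariates and on the randomization, so that the procedure is deterministic. A *transcript* is the list of selected points and their responses. Let $P_{\mathcal K}$ be its law when $f$ is a centered Gaussian process with covariance $\mathcal K$, independent of the errors.

**Lemma A.4.** *Let $\Delta=\mathcal K'-\mathcal K$ be a difference of covariance functions with $|\Delta|\le1$. Suppose the functions $\Delta(\cdot,x)$, $x\in\mathbb R^p$, can be approximated uniformly within $n^{-2}$ by a family $\mathcal F$ of at most $n^C$ functions bounded by one. For any sequential procedure that selects at most $n$ points $x_i$, and any $\eta>0$,*
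$$\operatorname{TV}(P_{\mathcal K},P_{\mathcal K'})\le P_{\mathcal K}\Big\{\sum_{i,j}\Delta^2(x_i,x_j)>\eta^2\Big\}+C\{(\eta^2+n^{-1})\log n\}^{1/2}.$$

*Proof.* Stop the procedure just before it would select a point that makes the double sum exceed $\eta^2$. For any event $E$, the difference $P_{\mathcal K}(E)-P_{\mathcal K'}(E)$ is at most the $P_{\mathcal K}$-probability of being stopped, plus the total variation distance between the stopped transcripts. It remains to bound this distance. Let $T\le n$ be the number of labels in the stopped procedure.

Let $\theta\in\mathbb R^N$ collect the values of $f$ on the pool. Let $\Phi(\theta)=P_\theta(E)$ for an event $E$ of the stopped transcript. The likelihood relative to $\theta=0$ is $\exp\sum_{i\le T}\{f(x_i)Y_i-f^2(x_i)/2\}$. Differentiating twice shows that $\Phi$ has bounded first and second derivatives, and that
$$\sum_{l,l'\le N}\Delta(X_l,X_{l'})\,\partial_l\partial_{l'}\Phi(\theta)=\mathbb E_\theta(1_EH),$$
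where
$$H=\sum_{i,j\le T}\Delta(x_i,x_j)\{\varepsilon_i\varepsilon_j-1(i=j)\}.$$
By Gaussian interpolation (Vershynin, 2018, Section 7.2), $P_{\mathcal K'}(E)-P_{\mathcal K}(E)$ is one half of an average of these expressions over $\theta$. It therefore suffices to bound $\mathbb E_\theta H^2$ uniformly in $\theta$.

For a function $\phi$, put $G_i(\phi)=\sum_{j\le i}\varepsilon_j\phi(x_j)$ and $Q_i(\phi)=\sum_{j\le i}\phi^2(x_j)$. Write $\phi_i=\Delta(\cdot,x_i)$. The point $x_i$ and the event $\{i\le T\}$ are determined before $\varepsilon_i$ is drawn. Thus $H$ is a sum of martingale differences, and
$$\mathbb E_\theta H^2=\mathbb E_\theta\sum_{i\le T}\{2\Delta^2(x_i,x_i)+4G_{i-1}^2(\phi_i)\}. \tag{A.3}$$

The function $\phi_i$ may depend on the earlier errors, so we need a bound that is uniform in $\phi$. We use the method of mixtures (de la Peña, Klass and Lai, 2004). For fixed $\phi\in\mathcal F$, average the martingale $\exp\{yG_i(\phi)-y^2Q_i(\phi)/2\}$ over $y\sim\mathcal N(0,n^2)$. The result is the mean-one martingale
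$$\{1+n^2Q_i(\phi)\}^{-1/2}\exp\Big[\frac{G_i^2(\phi)}{2\{Q_i(\phi)+n^{-2}\}}\Big].$$
The maximal inequality, the bound $Q_i\le n$ and a union bound over $\mathcal F$ show that
$$\Xi=\max_{\phi\in\mathcal F,\ i\le T}\frac{G_i^2(\phi)}{Q_i(\phi)+n^{-2}}\qquad\text{satisfies}\qquad\mathbb E_\theta\Xi\le C\log n.$$
Approximating $\phi_i$ by a member of $\mathcal F$ gives
$$G_{i-1}^2(\phi_i)\le C\,\Xi\{Q_{i-1}(\phi_i)+n^{-2}\}+2n^{-4}\Big(\sum_{j\le T}|\varepsilon_j|\Big)^2.$$
The stopping rule ensures that $\sum_{i\le T}\{\Delta^2(x_i,x_i)+Q_{i-1}(\phi_i)\}\le\eta^2$. Substituting in (A.3) gives $\mathbb E_\theta H^2\le C(\eta^2+n^{-1})\log n$. □

**Proposition A.1.** *Let $U_1,\ldots,U_R$ be independent random elements. Let $\mathcal K_1,\ldots,\mathcal K_{R+1}$ be covariance functions, with $\mathcal K_t$ determined by $U_1,\ldots,U_{t\wedge R}$. Suppose that, for $1\le t\le R$, the difference $\Delta_t=\mathcal K_{t+1}-\mathcal K_t$ satisfies the conditions of Lemma A.4, and that*
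$$\mathbb E\{\Delta_t^2(x,x')\mid U_1,\ldots,U_{t-1}\}\le v\qquad\text{for all }x,x'. \tag{A.4}$$
*Then, for every $R$-stage procedure and every $\eta>0$,*
$$\mathbb E\operatorname{TV}(P_{\mathcal K_R},P_{\mathcal K_{R+1}})\le R\big[n^2v/\eta^2+C\{(\eta^2+n^{-1})\log n\}^{1/2}\big].$$

*Proof.* Let $P^t_{\mathcal K}$ be the law of the transcript of the first $t$ stages. Put
$$\pi_0=0,\qquad\pi_t=\mathbb E\operatorname{TV}(P^t_{\mathcal K_t},P^t_{\mathcal K_{t+1}}).$$
Let $E_t$ be the event that $\sum_{i,j}\Delta_t^2(x_i,x_j)>\eta^2$, where the sum is over the points selected in the first $t$ stages. These points are determined by the transcript of the first $t-1$ stages. Hence, for $t\ge2$,
$$\mathbb EP_{\mathcal K_t}(E_t)\le\pi_{t-1}+\mathbb EP_{\mathcal K_{t-1}}(E_t).$$
Under $P_{\mathcal K_{t-1}}$, the selected points are independent of $U_t,\ldots,U_R$ given $U_1,\ldots,U_{t-1}$. By (A.4) and Markov's inequality, the last term is at most $n^2v/\eta^2$. For $t=1$ the points are fixed, and $\mathbb EP_{\mathcal K_1}(E_1)\le n^2v/\eta^2$ directly.

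Lemma A.4, applied to the first $t$ stages, now gives
$$\pi_t\le\pi_{t-1}+n^2v/\eta^2+C\{(\eta^2+n^{-1})\log n\}^{1/2}.$$
Summing over $t$ proves the proposition. □

We now define the kernels used in the priors. Fix a smooth, even function $\psi\ge0$, supported in $[-1/2,1/2]$, with $\int\psi^2=1$. For $\sigma\le1/4$, put
$$\chi_\sigma(u)=\sum_{z\in\mathbb Z}(\psi*\psi)\{(u-z)/\sigma\}.$$
This is a smooth, periodic correlation function with values in $[0,1]$. It vanishes unless $u$ is within $\sigma$ of an integer. It satisfies $|\chi_\sigma'|\le C/\sigma$ and $1-\chi_\sigma(u)\le Cu^2/\sigma^2$. If $u$ is uniform on an interval of length $\ell$, then
$$\Pr\{\chi_\sigma(u)\ne0\}\le C\{(1\wedge\sigma/\ell)+\sigma\}. \tag{A.5}$$

**Lemma A.5.** *Let $n^{-1/(2s)}\le h\le n^{-c}$ and $a=h^s/\log^2n$. Let $f$ be a centered stationary Gaussian process whose covariance at lag $x$ is*
$$a^2\cos(b_0^\top x)\prod_{l=1}^{m}\chi_{\sigma_l}(b_l^\top x).$$
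*Assume $m\le p$, $h=\sigma_1\le\sigma_l\le1/4$, $|b_l|\le C$ and $|b_1|\ge c$. The following hold with probability $1-o(1)$, uniformly in these parameters.*

*(i) The function $f$ satisfies Assumption 3.*

*(ii) If $\max_{0\le l\le m}|b_l^\top v|\ge c$ for all unit vectors $v$ in some $(d+1)$-dimensional subspace $\mathcal E$, then $\delta(f)\ge c'a$ for a constant $c'>0$.*

*Proof.* Let $B$ have rows $b_1^\top,\ldots,b_m^\top$. We can write
$$f(x)=a\{G_1(Bx)\cos(b_0^\top x)+G_2(Bx)\sin(b_0^\top x)\}, \tag{A.6}$$
where $G_1,G_2$ are independent periodic Gaussian processes with covariance $\prod_l\chi_{\sigma_l}(u_l)$.

(i) Each $h^{|\beta|}\partial^\beta G_i(u)$ is normal with bounded variance. Sobolev's inequality on a cube of side $h$, followed by Jensen's inequality, gives
$$\mathbb E\exp\{c\sup|h^{|\beta|}\partial^\beta G_i|^2\}\le C,$$
where the supremum is over that cube. A period is covered by $O(h^{-m})$ cubes. Hence, with probability $1-o(1)$, all derivatives of $f$ of order $j\le r+1$ are bounded by $Cah^{-j}(\log n)^{1/2}$. By interpolation, the Hölder norm of $f$ is then at most $Cah^{-s}(\log n)^{1/2}\le1$.

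(ii) For a unit vector $v\in\mathcal E$, write $\delta_v$ for $\delta_{\operatorname{span}(v)}(f)$. With $\zeta\sim\mathcal N(0,2)$,
$$\mathbb E\delta_v^2=a^2\,\mathbb E\Big\{1-\cos(\zeta b_0^\top v)\prod_l\chi_{\sigma_l}(\zeta b_l^\top v)\Big\}\ge ca^2 .$$
Indeed, with probability bounded away from zero, either the cosine is negative or one of the other factors vanishes.

Let $\vartheta$ be the norm of the covariance operator of $f$ on $L_2(\gamma)$. It is at most the Hilbert–Schmidt norm, so
$$\vartheta\le a^2\big[\mathbb E\chi_h^2\{b_1^\top(X-X')\}\big]^{1/2}\le Ca^2h^{1/2},$$
where $X,X'$ are independent with law $\gamma$. The quantity $\delta_v$ is a seminorm of $f$ bounded by $\|f\|$. Gaussian concentration (Ledoux and Talagrand, 1991) gives $\operatorname{Var}(\delta_v)\le C\vartheta$ and $\Pr(\delta_v\le\mathbb E\delta_v-y)\le\exp\{-y^2/(2\vartheta)\}$. Hence $\delta_v\ge ca$ except with probability $\exp(-ch^{-1/2})$.

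A union bound over a net of polynomial size, together with (i) and (A.1), extends this to all unit $v\in\mathcal E$. Every $(p-d)$-dimensional subspace $V$ contains such a $v$, and $\delta_V(f)\ge\delta_v$. □

**Proof of Theorem 1.**

*Labels.* Consider stage $t$, and write $S=S_{t-1}$ and $\lambda=\lambda_{t-1}$. By (2.8), the $p-d$ nonzero eigenvalues of $\lambda S^{-1/2}\Pi_VS^{-1/2}$ are at least $p^{-3}$. Therefore
$$\det S_{V,j}\ge(p^{-3}q^j)^{p-d}\det S.$$
Also $\det S_{V,j}\ge h^{2p}$. The definition of $\Sigma_j$ then gives
$$\Gamma\le C\max\{q^{jd/4},\,(n/N)^{1/2}h^{-p/2}\}.$$
Using (2.5) and (2.6), in both cases $d\le4$ and $d>4$ we have $1/n\le\tau_0\le1$ and
$$\frac{\Gamma}{\tau_0}\le\frac C\tau\max\big\{h^{-d_*/(2R)},\,(n/N)^{1/2}h^{-p_R/2}\big\}\le\frac{Cnh^{2s}}\tau .$$
There are at most $C\log n$ checks. By Lemma A.3(i), the total number of labels is at most $n_1=Cn(\log n)^{-2-3p/4}$, which is less than $n$.

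*Pool.* Run the algorithm on an unlimited pool. Given an anchor, each label requires on average $\det(\Sigma_j)^{-1/2}e^{|\xi|^2/2}$ scanned points. We have $\det(\Sigma_j)^{-1/2}\le N/n$ and $\mathbb E\{e^{|\xi|^2/2}1(|\xi|\le b)\}\le Cb^p$. The expected number of scanned points is therefore at most
$$Cn_1b^pN/n\le CN(\log n)^{-2}.$$
By Markov's inequality, more than $N$ points are needed with probability $o(1)$. An anchor of norm greater than $b$ also occurs with probability $o(1)$. We may thus ignore both early stops and apply Lemma A.3 to each check, conditionally on the past.

*Level.* Under $\mathbb H_0$, (A.1) shows that some $V^*\in\mathcal V_0$ has $\delta_{V^*}(f)\le C/n$. By Lemma A.1, every increment tested for $V^*$ is at most $Cn^{-2}$, whatever happened in the earlier stages. By Lemma A.3(iii), $V^*$ survives all the checks with probability $1-o(1)$.

*Power.* With probability $1-o(1)$, the conclusion of Lemma A.3(ii) holds in every check. We work on this event and suppose that $\mathcal V_{R_0}$ is nonempty. We claim that
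$$L\{S_{t-1},(\lambda_t-\lambda_{t-1})\Pi_V\}\le3J\tau\qquad\text{for all }V\in\mathcal V_t. \tag{A.7}$$
If $d\le4$, this follows by adding the $J$ tested increments. If $d>4$, split $(q^J-1)\lambda_{t-1}$ into at most $3q^J$ equal parts, each at most $(q-1)\lambda_{t-1}$. Lemma A.1 then bounds the left side by $3q^J\tau_0=3\tau$.

The matrix $M_t$ is a sum of at most $p^3$ terms $v_iv_i^\top$. Each term is dominated by $\Pi_V$ for some $V\in\mathcal V_t$. Lemma A.1 and (A.7) give
$$A_f(S_{t-1})-A_f(S_t)\le3p^3J\tau.$$
Summing over $t$ and using (2.8), we obtain, for $V\in\mathcal V_{R_0}$,
$$L\{h^2I,(p^{-3}-h^2)\Pi_V\}\le A_f(S_0)-A_f(S_{R_0})\le C\tau\log n.$$
Lemma A.2 now yields $\delta^2(f)\le Ch^{2s}(\log n)^{p+8}$. If $\delta(f)$ exceeds a sufficiently large multiple of $h^s(\log n)^{4+p/2}$, the algorithm must therefore reject on this event. □

**Proof of Theorem 2.**

We use the standard reduction to two priors. If the priors are concentrated on the two hypotheses with probability $1-o(1)$, then the sum of the maximal error probabilities is at least $1-\operatorname{TV}-o(1)$, where TV is the distance between the two laws of the data.

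*A parametric bound.* The function $\phi(x)=\sum_{l\le p}\cos x_l$ is not constant along any direction. By (A.1) and compactness, $\delta(\phi)>0$. Under any sequential design, the Kullback–Leibler divergence between $f=0$ and $f=cn^{-1/2}\phi$ is at most $c^2p^2/2$. Taking $c$ small gives
$$\rho_R(n,N)\ge cn^{-1/2}. \tag{A.8}$$

*Part (i): the priors.* Write $D=D_R$, and put
$$h=n^{-2/(4s+D)},\qquad a=h^s/\log^2n,\qquad\kappa=h^{D/(d\wedge2)},\qquad\nu=h^{D/d_*}.$$
By (2.4), $\kappa^{R-k}\nu^k=h$. If $h^D>4^{-4}$, then $h^s\le4n^{-1/2}$ and (A.8) proves the claim. We may therefore assume $\kappa\le\nu\le1/4$, which also implies $R\le C\log n$.

Split $\{1,\ldots,d\}$ into blocks $I_1,\ldots,I_k$, with $1\in I_1$, $|I_1|\ge d_*$ and $|I_i|=d_*$ for $i\ge2$. Put $R_1=R-k+1$. Let $U_1,\ldots,U_R$ be independent $d\times(d+1)$ arrays with independent entries uniform on $[0,1/(4d+4)]$. Regard their rows $U_{t,l}$ as vectors in $\mathcal E=\operatorname{span}(e_1,\ldots,e_{d+1})$, where the $e_l$ are the coordinate vectors. Define $b_0=e_{d+1}$ and
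$$b_l^{(t)}=e_l+\sum_{j\le t}\kappa^{j-1}U_{j,l},\qquad b_l=b_l^{(R_1)},\qquad\sigma_l=h\qquad(l\in I_1),$$
$$b_l=e_l+U_{R_1+i-1,\,l},\qquad\sigma_l=\nu^{k-i+1}\qquad(l\in I_i,\ i\ge2).$$
Define stationary covariances, as functions of the lag $x$, by
$$\mathcal K_t(x)=a^2\prod_{l\in I_1}\chi_h(b_l^{(t)\top}x),\qquad1\le t\le R_1,$$
$$\mathcal K_{R_1+i-1}(x)=\mathcal K_{R_1+i-2}(x)\prod_{l\in I_i}\chi_{\sigma_l}(b_l^\top x),\qquad2\le i\le k,$$
$$\mathcal K_{R+1}(x)=\mathcal K_R(x)\cos(b_0^\top x).$$
The first $R_1$ covariances specify the first block of directions with increasing precision. Each later one adds directions in which the process varies more slowly.

By (A.6) with the cosine direction set to zero, the process with covariance $\mathcal K_R$ is a $d$-index function. On $\mathcal E$, the matrix with rows $b_1,\ldots,b_d,b_0$ is within $1/3$ of the identity in operator norm. Lemma A.5 therefore shows that, with probability $1-o(1)$, both $\mathcal K_R$ and $\mathcal K_{R+1}$ generate functions satisfying Assumption 3, and the latter has $\delta(f)\ge ca$.

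Each $\Delta_t(\cdot,x')$ depends on $x'$ through at most $2d+1$ linear forms modulo their periods, with Lipschitz constant at most $C/h$. The covering condition of Lemma A.4 thus holds.

*Part (i): verification of (A.4).* Fix a lag $x$ and put $w=\max_{l\le d+1}|x_l|$. If $w=0$, all the differences vanish. Otherwise, in each row of $U_t$, condition on every entry except the one multiplying a coordinate of absolute value $w$. Condition also on the other arrays. The linear forms involving $U_t$ are then independent and uniformly distributed, so (A.5) applies to each of them.

Suppose first that $t<R_1$, and put $y=\kappa^{t-1}w/h$. The bound on $\chi_h'$ gives $|\Delta_t|\le Ca^2(1\wedge\kappa y)$. The difference vanishes unless $\mathcal K_t(x)$ or $\mathcal K_{t+1}(x)$ is nonzero. By (A.5), this has probability at most $C\{(1\wedge y^{-1})+h\}^{d_*}$. The left side of (A.4) is therefore at most
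$$Ca^4(1\wedge\kappa y)^2\{(1\wedge y^{-d_*})+h^{d_*}\}\le Ca^4(\kappa^{d\wedge2}+h^{d_*})\le Ca^4h^D .$$

Suppose next that $t=R_1+i-1$ with $1\le i\le k$, and put $y=w/\nu^{k-i}$. The new factor in $\mathcal K_{t+1}$ differs from one by at most $C(1\wedge y^2)$. By (A.5) applied to the block $I_i$, the probability that $\mathcal K_t(x)\ne0$ is at most $C\{(1\wedge\nu/y)+\nu\}^{d_*}$. For $i=1$ this uses $h/\kappa^{R_1-1}=\nu^k$. Since $d_*\le4$, the left side of (A.4) is at most
$$Ca^4(1\wedge y^4)\{(1\wedge\nu/y)^{d_*}+\nu^{d_*}\}\le Ca^4\nu^{d_*}=Ca^4h^D .$$

Thus (A.4) holds with $v=Ca^4h^D=Cn^{-2}(\log n)^{-8}$. Proposition A.1 with $\eta=(\log n)^{-2}$ gives
$$\mathbb E\operatorname{TV}(P_{\mathcal K_R},P_{\mathcal K_{R+1}})\le C(\log n)^{-1/2}.$$
By convexity, the same bound holds for the two mixtures over $U_1,\ldots,U_R$. It holds for every pool and every value of the randomization. Hence $\rho_R(n,N)\ge ca$, which proves (i).

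*Part (ii).* By (A.8), we may assume $N\le n^{1+p/(2s)}$. Put $h=(nN)^{-1/(4s+p)}$ and $a=h^s/\log^2n$. The condition $N\ge n^{p/(4s)}$ is equivalent to $Nh^p\ge1$.

Compare $f=0$ with the process whose covariance is $\mathcal K'(x)=a^2\prod_{l\le p}\chi_h(x_l)$. By Lemma A.5, with probability $1-o(1)$ this process satisfies Assumption 3 and $\delta(f)\ge ca$. The covering condition of Lemma A.4 again follows from periodicity.

Given $X_j$, another pool point $X_{j'}$ satisfies $\mathcal K'(X_j-X_{j'})\ne0$ with probability at most $Ch^p$. By a binomial tail bound, with probability $1-o(1)$ every pool point has at most $CNh^p\log n$ such neighbors, counting itself. For such a pool, every selection of at most $n$ distinct points satisfies
$$\sum_{i,j}\mathcal K'(x_i-x_j)^2\le Ca^4nNh^p\log n=C(\log n)^{-7}.$$
Lemma A.4 with $\eta=(\log n)^{-2}$ shows that the total variation distance tends to zero. This proves (ii). □

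**Proof of Corollaries 1 and 2.**

By (2.4), $D_R=d_*/R$ if $d\le2$, $R=1$ or $d\ge4R$. If $N\ge n^{1+p/(2s)}$, the second term in Theorem 1 is at most the first. Corollary 1 follows by combining Theorems 1 and 2.

For Corollary 2, note that
$$n^{-2s/(4s+D)}=n^{-1/2}\,n^{D/(8s+2D)},\qquad 1/R\le D_R\le d_*/R\le4/R.$$
The two theorems therefore give
$$c(\log n)^{-2}\,n^{1/\{(8s+8)R\}}\le n^{1/2}\rho_R(n,N)\le C(\log n)^{4+p/2}\,n^{1/(2sR)}.$$
Hence $n^{1/2}\rho_{R_n}(n,N)$ is bounded by a power of $\log n$ if and only if $(\log n)/R_n=O(\log\log n)$. □
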